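# Discovering the Opponent: When Can Nash Equilibrium Be Learned Unawares?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A radically uncoupled rule lets a player learn Nash equilibrium without being told that he has an opponent. We ask whether his own noisy payoffs must eventually tell him. In almost every finite two-person game, the answer turns on whether there is a pure equilibrium. If there is, a variant of regret testing finds one, and no statistical test accumulates more than a bounded amount of evidence that the opponent exists. If there is not, one fixed test exposes the opponent with probability one, whatever radically uncoupled rules bring the players to equilibrium and however slowly they do so.

## 1 Learning without knowing

Foster and Young (2006) introduce regret testing through a person who believes he is alone. He draws actions from a hat, experiments when the telephone rings, and changes hats when the experiments do too well. Next door someone is doing the same, and between them they arrive at Nash equilibrium. Nothing in the rule requires him to know about his neighbor. In this paper we ask whether he can *remain* ignorant of her. If he gives his records to a statistician, will she be able to tell that he is playing a game?

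It helps to separate three questions about a learning process: i) what information the rules use; ii) where the process goes, and how fast; iii) what it reveals to the participants on the way. Much is known about the first two. Hart and Mas-Colell (2003) show that a broad class of uncoupled dynamics cannot always reach equilibrium. Germano and Lugosi (2007) obtain almost sure convergence in generic games from a modification of regret testing. Young (2009) and Pradelski and Young (2012) give payoff-based rules that find pure equilibria, and Babichenko (2012) studies the limits of such rules. Fiegel et al. (2025) bound the speed at which uncoupled players can converge from noisy payoffs. These results treat ignorance of the opponent as a restriction on the rule. They do not say whether it survives the data.

The closest work that we know on the third question concerns outside observers. Gauthier, Bach, and Jordan (2026) construct sequential tests for departures from equilibrium play, and Chang and Bloch (2023) study a single learner who wishes to hide from an eavesdropper. The literature on covert communication (Bash, Goeckel, and Towsley, 2013) suggests a way for our neighbor to hide too, namely, to disturb her behavior very gently.

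We show that this works when the equilibrium is pure. When it is mixed, no radically uncoupled rules work, outside a null set of games. The obstacle is a discrepancy made familiar by Aumann and Maschler (1972): the mixture that a player uses in equilibrium differs from the mixture that equalizes his own payoff. We prove that this discrepancy forces his cumulative payoff to fluctuate more than it could if he were alone, by at least an explicit factor.

## 2 Living alone

Players 1 and 2 have $m_1,m_2\ge2$ actions. A *game* is a pair $G=(A,B)$ of $m_1\times m_2$ matrices with entries in $(0,1)$, and "almost every game" refers to Lebesgue measure. We read the entries as chances of winning a prize. When actions $j_t,k_t$ are played in period $t$, the players receive independent payoffs $y_t,z_t\in\{0,1\}$ with means $A_{j_tk_t}$ and $B_{j_tk_t}$. This departs from Foster and Young, whose payoffs are deterministic. Some noise is needed to give our question content: if a solitary person always got the same payoff from the same action, the first exception would settle the matter.

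A player's *record* consists of his own past actions and payoffs, together with a private random number drawn before each period. A *radically uncoupled rule* is any measurable map from records to mixed strategies. We write $p_t,q_t$ for the strategies from which $j_t,k_t$ are independently drawn. There is no restriction on memory or computation, and the two rules may be designed together.

For a set $\mathcal E$ of strategy pairs and a sequence $x=(x_n)$, put

$$D_n(\mathcal E)=\frac1n\sum_{t\le n}\operatorname{dist}\big((p_t,q_t),\mathcal E\big),\qquad \langle x\rangle_N=\frac1{\log N}\sum_{n\le N}\frac{x_n}{n+1},$$

where distance is in the $\ell^1$ norm. We say that play *approaches* $\mathcal E$ on a given path if $\liminf_N\langle D(\mathcal E)\rangle_N=0$. This is a weak requirement. It holds whenever $D_n(\mathcal E)\to0$. By Fatou's lemma it holds almost surely if behavior converges to $\mathcal E$ in probability, which is the notion used for annealed regret testing.

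A *one-person problem* is a vector $\theta\in[0,1]^{m_1}$. Here action $j$ wins with probability $\theta_j$, whatever has happened before. Let $P_\theta$ be the law of player 1's record when he applies his rule to $\theta$.

**Definition 1** *A test is a nondecreasing sequence $T_N\ge0$, computed from the first $N$ periods of the record, such that*

$$P_\theta\big(\sup\nolimits_N T_N>1/\alpha\big)\le\alpha\quad\text{for all }\theta\text{ and all }\alpha\in(0,1).$$

*The test discovers the opponent if $T_N\to\infty$.*

Thus a player who announces "I am not alone" when $T_N$ first exceeds $1/\alpha$ has false-alarm probability at most $\alpha$. Discovery means that he eventually makes the announcement, however small $\alpha$ may be.

Finally we describe the rule that will do the hiding, which we call *quiet regret testing*. A *hat* is a mixed strategy, and the player starts with a pure one.

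**Step 1.** Day $n$ has $n^4$ periods. In each of them, independently, the telephone rings with probability $\lambda_n=1/(2n^3)$. If it rings he plays a uniformly random action. Otherwise he draws from his hat.

**Step 2.** At night he computes each action's average payoff during calls. His estimated regret is the largest of these averages minus his average payoff off the phone. (Empty averages are zero.)

**Step 3.** If the estimate exceeds $\tau_n=1/\log(n+2)$, he rejects his hat. With probability one-half the new hat is a uniformly chosen pure action. Otherwise it is drawn uniformly from the simplex.

## 3 The main result

Let $\mathcal M$ be the set of Nash equilibria of $G$ that are not pure. We state the results on tests for player 1; they hold symmetrically for player 2.

**Theorem 1** *There is a test, computed from $(p_t,j_t,y_t)_{t\le N}$ by a formula that depends only on $m_1$, with the following property. Fix any two radically uncoupled rules. For almost every game, with probability one:*

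*(a) If play approaches $\mathcal M$, then $T_N\to\infty$.*

*(b) If $D_N(\{e\})\to0$ for some $e\in\mathcal M$, then for all large $N$*

$$T_N\ge\big(D_N(\{e\})+N^{-1/4}\big)^{-c},$$

*where $c>0$ depends only on the game.*

**Theorem 2** *Suppose that neither $A$ nor $B$ has two equal entries, and that both players use quiet regret testing. Then the average distance $D_N$ from the set of Nash equilibria tends to zero almost surely. If the game has a pure equilibrium, then behavior converges almost surely to a pure equilibrium, and every test is almost surely bounded.*

**Corollary 1** *One pair of radically uncoupled rules learns equilibrium without discovery in almost every game that has a pure equilibrium. No pair does so, even with positive probability, on a set of positive measure of games that have none.*

**Remark 1**

The exceptional set in theorem 1 depends on the rules, as it must. Two players who repeat fixed mixed strategies are undetectable, and in a null set of games they happen to be in equilibrium. The theorem remains true if the rules share random numbers drawn independently of the game, since we can condition on these numbers and apply Fubini's theorem.

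**Remark 2**

One might suppose that the opponent is discovered merely because she never stops adjusting. This is not the reason. Consider the rock-paper-scissors games with $B=A^{\mathsf T}$ and $A_{jk}+A_{kj}=1$, in which the three winning probabilities are drawn uniformly from $[0.6,0.9]$. Let a referee see both records and prescribe, each period, the equilibrium of the posterior mean game. Every pair of actions is sampled infinitely often, so behavior converges to the true equilibrium. Yet under the prior each payoff is exactly a fair coin, given the past and the player's own action. The proof of lemma 2 below then shows that our test is bounded in almost all of these games. Perpetual adjustment can therefore be invisible.

**Remark 3**

Constant-sum games form a null set on which our argument gives nothing, because the factor $\kappa$ below equals one. We do not know whether radically uncoupled players can stay hidden in almost all of them. Nor do we claim anything for three or more players.

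### 3.1 Proof sketch

Let $(p,q)$ be an equilibrium with supports $J,L$, and let $v$ be player 1's payoff in it. When the submatrix $A_{JL}$ is invertible, define the *equalizer* $w$, which may have negative entries, and the factor $\kappa$ by

$$w^{\mathsf T}A_{JL}=v\mathbf 1^{\mathsf T},\qquad \kappa=\sum_{j\in J}\frac{w_j^2}{p_j}=1+\sum_{j\in J}\frac{(w_j-p_j)^2}{p_j}.\tag{1}$$

The last equality holds because $A_{JL}q=v\mathbf 1$ implies $\sum_jw_j=1$.

**Lemma 1** *In almost every game there are finitely many equilibria, and each has square invertible $A_{JL}$ and $B_{JL}$. Distinct equilibria have distinct $v$, distinct $p$, and distinct $q$. Every equilibrium in $\mathcal M$ has $\kappa>1$.*

**Proof:** In almost every game all square submatrices are invertible, and no submatrix of $A$ or $B^{\mathsf T}$ with more rows than columns has $\mathbf 1$ in its column space. Since equilibrium payoffs are positive, it follows that $|J|=|L|$, that the supports determine the equilibrium, and that

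$$1/v=\mathbf 1^{\mathsf T}A_{JL}^{-1}\mathbf 1,\qquad \partial v/\partial A_{jk}=w_jq_k\quad(j\in J,\ k\in L).\tag{2}$$

The rational function $\mathbf 1^{\mathsf T}A_{JL}^{-1}\mathbf 1$ depends on exactly the entries in $J\times L$, as one sees by differentiating at the identity matrix. Hence different support pairs almost everywhere give different $v$. They then give different $q$, because $v=\max_j(Aq)_j$. The argument for $p$ is symmetric. Finally, $\kappa=1$ means $w=p$, so that $w^{\mathsf T}B_{JL}$ is a constant vector. For fixed $A$ and $|L|\ge2$, this confines $B$ to a proper subspace. □

Suppose that play converges to $(p,q)$. Every action in $J$ then earns $v$ in the long run. If player 1 is to appear alone, his payoffs from these actions must look like tosses of a single coin. In particular, their average over $n$ periods must estimate $v$ with variance $v(1-v)/n$.

We claim that $v$ cannot be estimated so well. By (2), the value $v$ responds to the rows of $A$ with weights $w$, whereas the rows are sampled with frequencies $p$. Reweighting multiplies the variance by $\kappa$. A hidden opponent would thus make the player's average payoff a superefficient estimator, and superefficiency is confined to null sets. This principle is due to Le Cam (1953), and Rissanen (1984) gave a cumulative form of it.

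The difficulty is that the usual information bound does not yield $\kappa$. Part of the noise in player 1's payoffs comes from player 2's randomization. Someone who held both records could remove that part, and the players can signal to each other through their actions. We show that near equilibrium their whole interaction can be reproduced by a conversation of $o(n)$ bits. We then invoke a theorem from communication complexity to show that so short a conversation cannot exploit the correlation between the records. The idea that only marginal distributions survive at zero communication rate comes from multiterminal statistics (see Han and Amari, 1998).

### 3.2 The test

A *selection* $I=(O,J)$ consists of a closed box $O\subset\mathbb R^{m_1}$ with rational corners and a set $J$ of actions. Put $I_t=\mathbf 1\{p_t\in O,\ j_t\in J\}$. For each selection and each $\theta$ define

$$W_n=\sum_{t\le n}I_t(y_t-\theta_{j_t}),\qquad S_n=\sum_{t\le n}\frac{W_t^2}{t(t+1)},\qquad C_n=\sum_{t\le n}\frac{I_t\,\theta_{j_t}(1-\theta_{j_t})}{t}.$$

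Here $S_n$ measures how much the cumulative payoff has fluctuated, and $C_n$ is about what $S_n$ should be under $\theta$. Fix positive weights $\pi_{I,r}$ that sum to one over all selections $I$ and integers $r\ge3$. Set

$$Z_n(\theta)=\sum_{I,r}\pi_{I,r}\exp\Big\{\frac1r\Big[\Big(1-\frac2r\Big)S_n-C_n\Big]-1\Big\},\qquad T_N=\min_\theta\,\max_{n\le N}Z_n(\theta).\tag{3}$$

Since $S_n\le n$, the series converges uniformly and $Z_n$ is continuous in $\theta$. Mixing supermartingales and minimizing over the null hypothesis is a standard construction (see Ramdas et al., 2023).

**Lemma 2** *The sequence $T_N$ is a test.*

**Proof:** Work under $P_\theta$ and fix $I$ and $r$. Let $\Delta_t=(W_t^2-W_{t-1}^2)/t$, so that $|\Delta_t|\le2$. Given the past and $j_t$, this variable has mean $C_t-C_{t-1}$ and second moment at most $(2W_{t-1}^2+\frac12)/t^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process

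$$\exp\Big\{\frac1r\sum_{t\le n}\Delta_t-\frac{C_n}r-\frac1{r^2}\sum_{t\le n}\frac{2W_{t-1}^2+\frac12}{t^2}\Big\}$$

is a supermartingale starting at one. Summation by parts gives $\sum_{t\le n}\Delta_t\ge S_n$, and the last sum is at most $2S_n+1$. Hence this supermartingale dominates the corresponding exponential in (3). Apply Ville's maximal inequality to the mixture, and note that $T_N\le\max_{n\le N}Z_n(\theta)$. □

We record one more fact. The increments of $W$ are at most one in size, so at least $|W_n|/2$ of the terms $W_1,\dots,W_n$ have size at least $|W_n|/2$. Therefore $S_n\ge|W_n|^3/(16n^2)$, and

$$S_n=O(\log n)\quad\text{implies}\quad W_n/n=O(n^{-1/4}).\tag{4}$$

### 3.3 What the players cannot tell each other

Play may alternate among several equilibria, so we treat several at once. Fix the two rules, and fix a list of square support pairs in which player 1's supports are pairwise disjoint. Let $\mathcal U$ be the open set of games in which all the listed submatrices are invertible, the indifference equations have strictly positive solutions on the listed supports, and the resulting strategies of player 2 are distinct. Write $\mathcal E(G)$ for the set of these solutions, which vary smoothly on $\mathcal U$. Single out one listed pair $(J,L)$, and let $v(G)$ be player 1's payoff at the corresponding solution.

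Fix $G_0=(A^0,B^0)\in\mathcal U$. In lemmas 3 and 4, the symbols $e=(p,q)$, $v$, $w$, $\kappa$ refer to the distinguished solution at $G_0$, and $V=\kappa v(1-v)$.

For $e'\in\mathcal E(G_0)$, let $K_G^{e'}$ be the law of one period's outcome $(j,y;k,z)$ when the strategies $e'$ are used in the game $G$. We regard $K_G=K_G^e$ as a positive matrix with rows $(j,y)\in J\times\{0,1\}$ and columns $(k,z)\in L\times\{0,1\}$.

Define a direction $d=(\dot A,\dot B)$ in the space of games, vanishing outside $J\times L$, by

$$\dot A_{jk}=v(1-v)\frac{w_j}{p_j},\qquad \dot B_{jk}=\beta_k\equiv\sum_{i\in J}w_i(A^0_{ik}-v)B^0_{ik}.$$

By (2), the derivative of $v(G)$ at $G_0$ in this direction is $V$. Let $\dot K$ be the corresponding derivative of $K_G$, and put

$$f(j,y)=\frac{w_j}{p_j}(y-v),\qquad \Gamma=\dot K-fK_{G_0}.\tag{5}$$

Under $K_{G_0}$, the function $f$ has mean zero and variance $V$. Row $(j,y)$ of both $\dot K$ and $fK_{G_0}$ sums to $(2y-1)w_jv(1-v)$. Column $(k,z)$ of both sums to $(2z-1)q_k\beta_k$; for $z=0$ this uses the equalizer identity $\sum_jw_j(A^0_{jk}-v)=0$. Thus *all row and column sums of $\Gamma$ vanish.*

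Now fix a joint history $h$ of fewer than $n$ periods, and generate each remaining period up to $n$ as follows.

1. Player 1's *label* $a_t$ is the member of $\mathcal E(G_0)$ whose first component is nearest to $p_t$, with ties broken in a fixed order. Player 2's label $b_t$ is defined likewise from $q_t$.

2. If both labels equal $e'=(p',q')$, a proposal $(j,y;k,z)$ is drawn from $K_G^{e'}$. Player 1 accepts $j$ with probability $\min\{1,p_t(j)/p'(j)\}$. If he refuses, he redraws his action from the distribution proportional to $(p_t-p')^+$. Player 2 does the same independently. If both accept, the proposal is the outcome.

3. If the labels differ, actions are drawn directly from $p_t$ and $q_t$. When the labels differ or someone refuses, the period is *exceptional*, and both payoffs are drawn afresh from $G$.

In every case the actions are independent with laws $p_t,q_t$, and the payoffs have the correct conditional law. So this construction, whose law we call $P_G$, reproduces actual play. The members of $\mathcal E(G_0)$ differ in both components. Hence the conditional probability that period $t$ is exceptional is

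$$O\big(\operatorname{dist}((p_t,q_t),\mathcal E(G_0))\big).\tag{6}$$

Fix $u>0$ and let $\delta=u/\sqrt n$. Let $\tilde P_G$ be the law of the same construction with $K_G$ replaced by $K_G+\delta\Gamma$, which is a probability distribution for $G$ near $G_0$ and $n$ large.

We need the following theorem of Hadar, Liu, Polyanskiy, and Shayevitz (2019, inequality (10), from their Theorems 4 and 5), which builds on Liu, Cuff, and Verdú (2017). Let $(\xi_t,\zeta_t)_{t\le n}$ be independent pairs of fair signs with correlation $\rho$. One party sees $\xi$, the other sees $\zeta$, and they exchange messages for any number of rounds, producing a transcript $\Pi$. Then

$$\mathrm{KL}\big(P^\rho_{\xi,\Pi}\,\big\|\,P^0_{\xi,\Pi}\big)\le\rho^2I(\Pi;\xi,\zeta)\le\rho^2\log(\text{number of possible transcripts}).\tag{7}$$

The device of moving to another base distribution by means of common randomness, which we use next, also appears in their paper.

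**Lemma 3** *For every $\eta>0$ there is a $\gamma>0$ such that the following holds for all $G$ near $G_0$, all large $n$, and all $h$. If the expected number of exceptional periods under $P_G$ is at most $\gamma n$, then the laws of player 1's record under $P_G$ and $\tilde P_G$ are within $\eta$ in total variation.*

**Proof:** We may assume $\Gamma\ne0$. Fix a row $x_0$ and a column $x_0'$. Since its margins vanish,

$$\Gamma=\sum_{x\ne x_0,\ x'\ne x_0'}\Gamma_{xx'}\,(\mathbf 1_x-\mathbf 1_{x_0})\otimes(\mathbf 1_{x'}-\mathbf 1_{x_0'}).$$

Let $U_{xx'}$ be the uniform distribution on the block $\{x,x_0\}\times\{x',x_0'\}$. There is a constant $\mu>0$ such that, for all $G$ near $G_0$,

$$K_G=K_G^-+\sum_{x\ne x_0,\ x'\ne x_0'}\mu|\Gamma_{xx'}|\,U_{xx'}\quad\text{with }K_G^-\ge0.$$

To draw a proposal, first choose a component of this mixture. If it is $K_G^-$, draw from it. If it is a block, let the sign $\xi_t$ choose the row and let $\zeta_t\operatorname{sign}\Gamma_{xx'}$ choose the column, with $+1$ meaning $x$ and $x'$ respectively. Signs of correlation $0$ produce $K_G$. Signs of correlation $\rho=4\delta/\mu$ produce $K_G+\delta\Gamma$.

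Let $\omega$ comprise all the randomness other than the signs. Give $(\omega,\xi)$ to one party and $(\omega,\zeta)$ to another. They can carry out the construction by announcing in each period their labels, whether they accept, and, if the period is exceptional, their actions. Each can then compute the record of the corresponding player.

Suppose the signs are uncorrelated. Given $\omega$, the pairs $(\xi,\zeta)$ that produce a given partial transcript form a product set. Hence $a_t$ and $b_t$ are conditionally independent given $\omega$ and the transcript before period $t$. Let $\hat a_t$ be the conditionally most likely value of $a_t$. By independence, $a_t=\hat a_t$ is at least as likely as $a_t=b_t$. Call a period *costly* if it is exceptional or $a_t\ne\hat a_t$. The expected number of costly periods is then at most $2\gamma n$.

Use the same predictions $\hat a_t$ under both correlations, and stop the conversation after $\lceil\sqrt\gamma\,n\rceil$ costly periods. With uncorrelated signs, this happens with probability at most $2\sqrt\gamma$. Given $\omega$, the stopped transcript is determined by the positions and contents of its costly periods. For large $n$ it therefore takes at most $e^{ng(\gamma)}$ values, where $g(\gamma)=O(\sqrt\gamma\log(1/\gamma))$.

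Apply (7) for each $\omega$, followed by Pinsker's inequality. The two laws of $(\omega,\xi,\Pi)$ differ in total variation by at most $\rho\sqrt{ng(\gamma)}=(4u/\mu)\sqrt{g(\gamma)}$. These variables determine whether the conversation was stopped and, if it was not, player 1's record. The lemma follows on taking $\gamma$ small. □

### 3.4 Excess fluctuation

Define

$$X_n(G)=\frac1{\sqrt n}\sum_{t\le n}\mathbf 1\{j_t\in J\}\big(y_t-v(G)\big),\qquad F_n=\frac1n\sum_{t\le n}\mathbf 1\{j_t\in J\},$$

and, for constants $M$ and $\Lambda$,

$$\psi_n(G)=\min\{X_n(G)^2,M^2\}-VF_n+\Lambda D_n(\mathcal E(G)).$$

**Lemma 4** *For every $\eta>0$ there are $M$ and $\Lambda$ with the following property. Let $Q$ be a cube of games of side $\ell$, lying within $1/\Lambda$ of $G_0$. Let $n\ge\Lambda/\ell^2$, and let $h$ be any history of fewer than $n$ periods. If $G$ is drawn uniformly from $Q$ and play continues from $h$, then $E\,\psi_n(G)\ge-\eta$.*

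**Proof:** Choose $M\ge2$ large and then $u\in(0,1/V]$ small, so that

$$e^{uM}+\frac{2V}{(M-1)^2}\le1+\frac{\eta}{2V}.\tag{8}$$

If no $\Lambda$ works, there is a sequence of counterexamples with $\Lambda\to\infty$, and $o(1)$ will refer to this sequence. Along it $n\to\infty$, the cubes shrink to $G_0$, and $E\,D_n(\mathcal E(G))\le V/\Lambda\to0$. By (6), the expected number of exceptional periods is $o(n)$.

Put $G'=G+\delta d$. Since $\delta/\ell\to0$, the laws of $G$ and $G'$ differ by $o(1)$ in total variation. We may therefore interchange them in the average of any bounded quantity. In particular, there are on average $o(n)$ exceptional periods under $P_{G'}$ as well.

We compute the divergence of $P_{G'}$ from $\tilde P_G$ by the chain rule. A proposal for $e'\ne e$ contributes nothing, since $d$ vanishes on the rows that $e'$ uses. Each fresh pair of payoffs contributes $O(\delta^2)$. By (5),

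$$K_{G'}-(K_G+\delta\Gamma)=\delta\big(fK_{G_0}+o(1)\big),$$

so a proposal for $e$ contributes $\frac12\delta^2(V+o(1))$. The number of such proposals is at most $nF_n$ plus the number of exceptional periods. Averaging over $G$,

$$E\,\mathrm{KL}(P_{G'}\|\tilde P_G)\le\tfrac12u^2V\,EF_n+o(1).\tag{9}$$

Let $\phi(x)$ be $x$ truncated to $[-M,M]$. For fixed $G$, the variable $\Phi=\phi(X_n(G))$ is a function of player 1's record. The variational inequality for relative entropy, together with $\log x\le x-1$, gives

$$u\,E_{G'}\Phi\le\mathrm{KL}(P_{G'}\|\tilde P_G)+\tilde E_G\,e^{u\Phi}-1.\tag{10}$$

By lemma 3 and Markov's inequality, replacing $\tilde E_G$ by $E_G$ changes the average over $G$ by $o(1)$. Moreover $e^{u\Phi}-1\le u\Phi+\frac12u^2e^{uM}\Phi^2$. For the left side we use

$$X_n(G)=X_n(G')+\sqrt n\,\big(v(G')-v(G)\big)F_n=X_n(G')+uVF_n+o(1).$$

Now average (10), interchange $G'$ and $G$ on the left, and apply (9). Writing $X_n$ for $X_n(G)$, we obtain

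$$E\big[\phi(X_n+uVF_n)-\phi(X_n)\big]\le\tfrac12uV\,EF_n+\tfrac12ue^{uM}E\phi(X_n)^2+o(1).$$

The bracket is nonnegative, and equals $uVF_n$ when $|X_n|\le M-1$. It is therefore at least $uV\big(F_n-\phi(X_n)^2/(M-1)^2\big)$. Rearranging and using (8),

$$V\,EF_n\le\Big(1+\frac\eta{2V}\Big)E\phi(X_n)^2+o(1).$$

Since $F_n\le1$, this gives $E\psi_n\ge-\eta/2-o(1)$, a contradiction. □

Next we convert this bound on averages into a bound that holds path by path.

**Lemma 5** *For almost every $G\in\mathcal U$ and every $\eta>0$ there is a $\Lambda$ such that, with probability one,*

$$\liminf_{N\to\infty}\big\langle X^2-\kappa v(1-v)F+\Lambda D(\mathcal E(G))\big\rangle_N\ge-2\eta,\tag{11}$$

*where $X$, $\kappa$, and $v$ are now evaluated at $G$.*

**Proof:** It suffices to treat rational $\eta$. Up to a null set, $\mathcal U$ is covered by countably many closed dyadic cubes $Q_0\subset\mathcal U$, each lying in the neighborhood that lemma 4 provides for some $G_0$, and each so small that $\kappa v(1-v)$ is within $\eta$ of $V$ on it. Fix one of them and draw $G$ uniformly from it. By Fubini's theorem it is enough to show that $\liminf\langle\psi(G)\rangle_N\ge-\eta$ almost surely.

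Let $t_r=4^{r^2}$, and let $\ell_r$ be the largest power of two not exceeding $r^{-3}t_r^{-1/2}$. Let $Q_r$ be the dyadic cube of side $\ell_r$ that contains $G$, and let $G_r$ be its center. We consider only $r$ so large that $Q_r\subset Q_0$. The cube $Q_r$ and the joint history through period $t_r$ generate an increasing sequence of $\sigma$-fields $\mathcal H_r$.

Call $r$ *regular* if, for every $(j,k)$ and every game $(A,B)\in Q_r$,

$$\Big|\sum_{t\le t_r}\mathbf 1\{j_t=j,\ k_t=k\}(y_t-A_{jk})\Big|\le r^2\sqrt{t_r},$$

and likewise for $z_t$ and $B$. This event belongs to $\mathcal H_r$. Because $t_r\ell_r\le\sqrt{t_r}$, Azuma's inequality at the true game and the Borel–Cantelli lemma show that almost surely all large $r$ are regular.

The rules do not depend on the game. Hence the derivative of the log-likelihood with respect to $A_{jk}$ is the displayed sum divided by $A_{jk}(1-A_{jk})$, and similarly for $B_{jk}$. For regular $r$, the log-likelihood thus varies over $Q_r$ by $O(r^2\sqrt{t_r}\,\ell_r)=O(1/r)$. The conditional law of $G$ given $\mathcal H_r$ is then within $O(1/r)$ of uniform on $Q_r$. Since $\psi_n$ is bounded, lemma 4 shows that for large regular $r$

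$$E[\psi_n(G)\mid\mathcal H_r]\ge-\eta-O(1/r)\quad\text{for all }n\ge r^7t_r.\tag{12}$$

Define

$$Y_r=\sum_{t_r<n\le t_{r+1}}\frac{\psi_n(G_{r+1})}{n+1}.$$

This variable is $\mathcal H_{r+1}$-measurable and is $O(r)$. For a fixed history, $\psi_n$ is Lipschitz in the game with constant $O(\sqrt n)$, so each numerator is within $O(r^{-3})$ of $\psi_n(G)$. The terms with $n<r^7t_r$ contribute $O(\log r)$. By (12), almost surely for all large $r$,

$$E[Y_r\mid\mathcal H_r]\ge-\eta\log(t_{r+1}/t_r)-O(\log r).$$

The martingale differences $Y_r-E[Y_r\mid\mathcal H_r]$ are $O(r)$, so their partial sums are almost surely $o(r^2)$. Since $\log t_r=r^2\log4$, the desired bound holds along $N=t_r$. It holds for all $N$ because an incomplete block contributes only $O(r)$. □

In particular, if behavior converges to a single equilibrium, then $\liminf\langle X^2\rangle_N\ge\kappa v(1-v)$. A person alone, tossing a coin of bias $v$, would have $\limsup\langle X^2\rangle_N\le v(1-v)$.

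### 3.5 Proof of theorem 1

Let $G$ satisfy lemma 1, and also lemma 5 for each of the finitely many choices of supports. All estimates below hold almost surely, with constants that may depend on the path.

**Part (a).** Put $\epsilon_n=D_n(\mathcal M)+n^{-1/4}$. Since play approaches $\mathcal M$, there is a sequence of values of $N$ along which $\langle\epsilon\rangle_N\to0$.

For $e\in\mathcal M$, write $p^e$, $J_e$, $v_e$, $\kappa_e$ for the quantities belonging to $e$. Choose disjoint rational boxes $O_e$ with $p^e$ in the interior of $O_e$, and let $\nu_n^e$ be the fraction of the first $n$ periods in which $p_t\in O_e$. In such a period the distance from $(p_t,q_t)$ to $e$ is at most a constant times its distance to $\mathcal M$. The periods with $p_t$ in no box have frequency $O(\epsilon_n)$. For $j\in J_e$ and the selection $(O_e,\{j\})$, Azuma's inequality and the Borel–Cantelli lemma therefore give, uniformly in $\theta$,

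$$W_n/n=\nu_n^e\,p_j^e\,(v_e-\theta_j)+O(\epsilon_n).\tag{13}$$

Suppose that $T_N$ is bounded. The sets $\{\theta:\max_{n\le N}Z_n(\theta)\le\sup_iT_i\}$ are nonempty, compact, and nested, so they have a common point $\theta$. At this point, for every selection and every $r$,

$$(1-2/r)S_n\le C_n+O(1).\tag{14}$$

In particular $S_n=O(\log n)$, and (4) applies.

Let $\mathcal E$ consist of those $e\in\mathcal M$ for which $\theta_j=v_e$ for all $j\in J_e$. The values $v_e$ are distinct, so the supports $J_e$ with $e\in\mathcal E$ are pairwise disjoint. For $e\notin\mathcal E$, (4) and (13) give $\nu_n^e=O(\epsilon_n)$. Hence $\mathcal E$ is nonempty and $D_n(\mathcal E)=O(\epsilon_n)$. Let $F^e_n$ be the frequency of actions in $J_e$. Another application of Azuma's inequality gives

$$\sum_{e\in\mathcal E}F_n^e=1-O(\epsilon_n).\tag{15}$$

Fix $e\in\mathcal E$ and put $\sigma^2=v_e(1-v_e)$. For the selection $([0,1]^{m_1},J_e)$ we have

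$$S_N=\langle X^2\rangle_N\log N,\qquad C_N=\sigma^2\langle F^e\rangle_N\log N+O(1).$$

Apply lemma 5 to the supports of $\mathcal E$, with $e$ distinguished. Along our sequence of $N$, (11) and (14) give

$$\kappa_e\sigma^2\langle F^e\rangle_N-o(1)\le\langle X^2\rangle_N\le\frac{\sigma^2}{1-2/r}\langle F^e\rangle_N+o(1).$$

Choose $r$ with $(1-2/r)\kappa_e>1$. Then $\langle F^e\rangle_N\to0$ along the sequence. As this holds for every $e\in\mathcal E$, it contradicts (15).

**Part (b).** Now put $\epsilon_N=D_N(\{e\})+N^{-1/4}$. Then (13) still holds, and $\nu_N^e$ and $F_N^e$ tend to one. With $\sigma^2$ and $r$ as above, let

$$c_0=\frac{\sigma^2}{r}\Big[\Big(1-\frac2r\Big)\kappa_e-1\Big]>0,\qquad c=\min\{c_0,1\}.$$

Suppose that $T_N<\epsilon_N^{-c}$ for infinitely many $N$. For such an $N$, let $\theta$ attain the minimum in (3). Since $Z_N(\theta)\le N$, each selection $(O_e,\{j\})$ has $S_N=O(\log N)$. By (4) and (13), $\theta_j=v_e+O(\epsilon_N)$ for all $j\in J_e$.

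Let $N'=\lfloor\epsilon_N^{-2}\rfloor$, which is at most $N$ and tends to infinity. For the selection $([0,1]^{m_1},J_e)$ we have $W_n=\sqrt n\,X_n+O(n\epsilon_N)$. Minkowski's inequality gives

$$\sqrt{S_{N'}}\ge\sqrt{\langle X^2\rangle_{N'}\log N'}-O(1).$$

By lemma 5 with the single equilibrium $e$, it follows that $S_{N'}\ge(\kappa_e\sigma^2-o(1))\log N'$. Also $C_{N'}\le(\sigma^2+o(1))\log N'$. Therefore

$$\log T_N\ge\log Z_{N'}(\theta)\ge(c_0-o(1))\log N'=(2c_0-o(1))\log(1/\epsilon_N),$$

which is a contradiction. Taking the smallest $c$ over $e\in\mathcal M$ completes the proof. □

## 4 Hiding at a pure equilibrium

Quiet regret testing balances two requirements. The expected number of calls per day, $n^4\lambda_n=n/2$, grows fast enough that mistakes eventually cease. But $\sum_nn^4\lambda_n^2$ is finite, so the calls leave only a bounded trace next door. The second condition is the square-summability criterion of Kakutani (1948), and the balance is the square-root law of covert communication. The search argument below is adapted from Foster and Young.

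**Proof of theorem 2:** Let $R^i(p,q)$ be the most that player $i$ can gain by deviating from the hats $(p,q)$. Call day $n$ *accurate* if both estimated regrets are within $\tau_n/4$ of these values. Each action is tried on the phone a number of times of order $n$, and the opponent's calls bias the averages by $O(\lambda_n)$. By the Chernoff and Hoeffding bounds, the conditional probability that day $n$ is inaccurate is $O(\exp(-c_1n\tau_n^2))$ for some $c_1>0$. This is summable, so almost surely all late days are accurate.

We first establish the following claim.

> *If neither player has a dominant action, then after any rejection on a late day $n$, the conditional probability that both players reject on one of the days $n$, $n+1$, $n+2$ is bounded away from zero.*

Let $\mathcal P$ be the set of completely mixed $p$ against which player 2 is not indifferent among all her actions, and define $\mathcal Q$ symmetrically. These sets are open and dense, and both regrets are positive on $\mathcal P\times\mathcal Q$. Since the entries of $B$ are distinct and no action is dominant, every $q$ has $R^2(p,q)>0$ for some $p$, and hence for some $p\in\mathcal P$. By compactness there are finitely many closed balls in $\mathcal P$, and a number $b>0$, such that for each $q$ we have $R^2(\cdot,q)\ge b$ on one of the balls. Fix also a closed ball in $\mathcal Q$. On its product with each of the former balls, both regrets are bounded away from zero.

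Suppose that only player 1 rejects on day $n$; the other case is symmetric. With probability bounded below he draws from the ball associated with player 2's hat, and she rejects on day $n+1$. If he does not also reject then, with probability bounded below she draws from the ball in $\mathcal Q$, and both reject on day $n+2$. This proves the claim.

**Case 1.** *There is no pure equilibrium.*

Then nobody has a dominant action. Consider the block of days $2^r\le n<2^{r+1}$, and put $m=m_1+m_2$. Call a pair of hats *good* if both regrets are at most $\tau_{2^{r+1}}/2$. All pairs within a distance of order $1/r$ of a Nash equilibrium are good. By the claim, each rejection is followed within three days by a good pair with conditional probability at least $c_2r^{-m}$, for some $c_2>0$. A good pair is never rejected on an accurate day of the block.

Consider every third day on which someone rejects. We see that the probability that all days of the block are accurate, and more than $3r^{m+2}+3$ of them end in a rejection, is at most $\exp(-c_2r^2)$. This is summable. Hence almost surely only $O(\log^{m+3}n)$ of the first $n$ days are inaccurate or end in a rejection. They contain $O(n^4\log^{m+3}n)$ periods, out of a total of order $n^5$. On any other day $i$ both regrets are at most $5\tau_i/4$, so on these days the distance to the set of equilibria tends to zero. Therefore $D_N\to0$.

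**Case 2.** *There is a pure equilibrium.*

We show that there are almost surely finitely many rejections. Suppose first that nobody has a dominant action. If there were infinitely many rejections, the claim and the conditional Borel–Cantelli lemma would imply that a pure equilibrium is drawn after the last inaccurate day. It would then never be rejected, a contradiction. Suppose instead that a player has a dominant action. If she rejected infinitely often, she would draw it after the last inaccurate day and keep it. So her hat is eventually constant, and the same reasoning applies to the other player and a pure best reply to that hat.

The final hats have regrets at most $5\tau_n/4$ for all large $n$, so they form a Nash equilibrium. Almost surely, every hat drawn from the simplex is completely mixed and has a unique best reply, to which the best reply is in turn unique and pure. Such a hat belongs to no equilibrium. Thus behavior converges to a pure equilibrium.

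It remains to show that no test discovers the opponent. Let $H_{n,k}$ be the event that player 2's hat is the pure action $k$ from day $n$ onward. These countably many events cover almost every path. Let $P'$ be the law of player 1's record when player 2 is *made* to hold that hat from day $n$ onward, while still answering the telephone. The modified and actual processes can be coupled to agree on $H_{n,k}$. Hence for every event $H$ determined by player 1's record,

$$P(H\cap H_{n,k})\le P'(H).\tag{16}$$

Let $\theta$ be the $k$th column of $A$. The likelihood ratio of $P'$ to $P_\theta$ is a martingale under $P_\theta$, with one factor for each payoff. The finitely many factors before day $n$ are bounded, because $0<\theta_j<1$ for all $j$. On a day $i\ge n$, action $j$ wins under $P'$ with probability within $\lambda_i$ of $\theta_j$, so each factor has conditional second moment $1+O(\lambda_i^2)$. Since $\sum_ii^4\lambda_i^2<\infty$, the martingale is bounded in $L^2$. Hence $P'$ is absolutely continuous with respect to $P_\theta$ on infinite records.

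For any test, the event $\{T_N\to\infty\}$ is null under $P_\theta$. It is therefore null under $P'$, and by (16) it is null in the game. □
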